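# RANDOM TIME SCALING OF INERTIAL PROXIMAL ALGORITHMS BEATS THE DETERMINISTIC LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infinite-dimensional Hilbert space, we minimize a convex function by proximal steps of sizes $\beta_k$, and we measure the effort by the intrinsic time $T=\sum_k\sqrt{\beta_k}$. Let $R$ be the initial distance to the solution set. In the limit of small steps, the best guarantee on the values that a deterministic method can give is $R^2/T^2$, and Güler's second algorithm attains it. We show that random step sizes break this bound. With one proximal evaluation per iteration, the expected error can be brought down to $2R^2/(3T^2)$. With two parallel evaluations per iteration, charged at the larger step, it can be brought down to $R^2/(2T^2)$. In the limit of small steps this last bound is exactly optimal among randomized methods, for any number of parallel evaluations, whereas parallel evaluations do not help deterministic methods. For strongly convex functions we determine the corresponding optimal bounds on the distance to the minimizer. We also show that randomization strictly improves the optimal linear rate in $T$, with one evaluation per iteration and no restriction on the steps. The analysis rests on a Lyapunov inequality which applies convexity between the different possible outcomes of one random step.

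2020 *Mathematics Subject Classification.* 37N40, 65K05, 68W20, 90C25, 90C60.

*Key words and phrases.* Convex optimization, Güler's algorithm, inertial proximal algorithms, Lyapunov analysis, oracle complexity, random step sizes, time scaling.

## 1. Introduction

The setting of the paper is the following:

$$\begin{cases}\mathcal H\text{ is a real separable Hilbert space of infinite dimension, and }\mu\ge0\text{ is given;}\\ \Phi:\mathcal H\to\mathbb R\cup\{+\infty\}\text{ is proper and lower semicontinuous;}\\ \Phi-\frac\mu2\|\cdot\|^2\text{ is convex, and }\operatorname{argmin}\Phi\ne\emptyset;\\ x_0\text{ is the starting point, }x^*\text{ is its projection onto }\operatorname{argmin}\Phi,\text{ and }R=\|x_0-x^*\|.\end{cases}$$

We write $\mathcal F_\mu$ for this class of functions. The infinite dimension is used only for lower bounds. Our aim is to minimize $\Phi$ by evaluations of

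$$\operatorname{prox}_{\beta\Phi}(y)=\operatorname{argmin}_{x\in\mathcal H}\Big\{\Phi(x)+\frac1{2\beta}\|x-y\|^2\Big\}.$$

The error of a point $x$ is

$$\operatorname{err}(x)=\Phi(x)-\min_{\mathcal H}\Phi\quad\text{if }\mu=0,\qquad \operatorname{err}(x)=\|x-x^*\|^2\quad\text{if }\mu>0.$$

1.1. **Time scaling and its price.** Attouch, Chbani and Riahi [3, 4] studied the system

$$(\mathrm{IGS})_{\gamma,\beta}\qquad \ddot x(t)+\gamma(t)\dot x(t)+\beta(t)\nabla\Phi(x(t))=0$$

and its implicit discretizations. They showed that a growing coefficient $\beta(t)$, or growing proximal steps $\beta_k$, give arbitrarily fast rates. They also interpreted Güler's algorithm [11] in this way. Their central question is how the damping and the scaling should be tuned.

To compare different scalings, one has to put a price on them. The change of variable $\tau=\int\sqrt{\beta(t)}\,dt$ turns $(\mathrm{IGS})_{\gamma,\beta}$ into a system with $\beta\equiv1$, so $\tau$ is the intrinsic time of the dynamics. Its discrete counterpart is

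$$T=\sum_k\sqrt{\beta_k}.\tag{1.1}$$

This is the quantity in Güler's estimates. It also reflects computational work. If $\nabla\Phi$ is $L$-Lipschitz and $L\beta\ge1$, an accelerated inner method approximates $\operatorname{prox}_{\beta\Phi}$ with about $\sqrt{L\beta}$ gradients, up to a logarithm [15]. We ask for the best accuracy that can be guaranteed for a given $T$.

1.2. **The speed of a proximal algorithm.** Set $\omega=\sqrt{\mu/2}$ and

$$r_0(s)=\frac2{s^2},\qquad r_\mu(s)=\frac1{\cosh^2(\omega s)}\quad(\mu>0).\tag{1.2}$$

For $\beta\equiv1$ and $\gamma(t)=3/t$, the trajectory starting from rest has error at most $r_0(t)R^2$, by Su, Boyd and Candès [17]. For $\mu>0$, the damping $3\omega\coth(\omega t)$ gives the bound $r_\mu(t)R^2$ at an extrapolated point; see Kim and Yang [14].

Informally, a proximal algorithm has *speed* $c$ if it guarantees $r_\mu(cT)R^2$ when its steps are small. A step of size $\beta$ is then worth a time $c\sqrt\beta$ of the dynamics.

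Güler's first algorithm has speed $1$. His second algorithm [11] has speed $\sqrt2$; see Barré, Taylor and Bach [5] for its optimized form with variable steps. It is the proximal counterpart of the optimized gradient method of Kim and Fessler [13], which is exactly optimal by Drori [7]. Jang, Das Gupta and Ryu [12] proved an exactly matching lower bound for deterministic proximal methods with prescribed steps. For strongly convex functions, exactly optimal methods and lower bounds are due to Taylor and Drori [18, 9], with recent extensions in [8, 19]. Thus the deterministic theory ends at speed $\sqrt2$.

1.3. **Random step sizes.** Even et al. [10] obtain accelerated rates by taking gradient steps at Poisson times. Altschuler and Parrilo [1] show that random steps can replace momentum on separable functions. Zhang and Cutkosky [21] scale each update by an exponential variable, which makes the linearization of the objective exact in expectation. These works do not go below a lower bound for deterministic convex minimization.

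In the other direction, the classical dimension-free lower bounds [16] extend to randomized methods up to constants; see [20, 6]. To our knowledge, it was not known whether randomization can improve on the exactly optimal deterministic proximal algorithms.

1.4. **Presentation of the results.** We use the following model.

**Definition 1.1.** Let $m\ge1$ be an integer, $T>0$ and $\bar\beta\in\,]0,+\infty]$. A *proximal method with parameters* $(m,T,\bar\beta)$ performs at most $N$ rounds, where the finite number $N$ is chosen freely with the method.

- In round $k$, it selects at most $m$ pairs $(y,\beta)\in\mathcal H\times\,]0,+\infty[$ with $\beta\le\bar\beta$. It receives the points $\operatorname{prox}_{\beta\Phi}(y)$ and the values of $\Phi$ at these points.
- If $\beta_k$ is the largest step of round $k$, then $\sum_k\sqrt{\beta_k}\le T$ on every run.
- At the end it returns a point $\hat x$.

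All decisions are measurable functions of the earlier answers and of a random seed, and they are defined for all possible answers. The method is *deterministic* if it has no seed. Its *risk* is the least $\rho$ such that $\mathbb E\operatorname{err}(\hat x)\le\rho R^2$ for every $\Phi\in\mathcal F_\mu$. The infimum of the risk is denoted by $\mathcal R^{\rm det}_m(T,\bar\beta)$ over deterministic methods, and by $\mathcal R^{\rm ran}_m(T,\bar\beta)$ over all methods.

The function $\Phi$ is fixed before the seed is drawn. The bound $\bar\beta$ prevents a method from spending its whole budget on one step.

Our main result, Theorem 4.1, gives the following limits as $\bar\beta\to0$.

| Methods | Speed | Risk for $\mu=0$ | Risk for $\mu>0$ |
|---|---|---|---|
| deterministic, any $m$ | $\sqrt2$ | $1/T^2$ | $\cosh^{-2}(\sqrt\mu\,T)$ |
| randomized, $m=1$ | between $\sqrt3$ and $2$ | at most $2/(3T^2)$ | at most $\cosh^{-2}(\sqrt{3\mu/2}\,T)$ |
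| randomized, any $m\ge2$ | $2$ | $1/(2T^2)$ | $\cosh^{-2}(\sqrt{2\mu}\,T)$ |

The first row is essentially known. We prove it because the comparison requires it for adaptive steps and parallel evaluations. The other two rows are the contribution of this paper. For $m=1$ we do not determine the exact speed.

In Theorem 5.1 we remove the restriction on the steps when $\mu>0$. The best deterministic risk is then of order $e^{-\kappa^*\sqrt\mu\,T}$, with $\kappa^*\approx2.457$. Randomized methods achieve a strictly larger exponent with $m=1$, and the exponent $2\sqrt2\approx2.828$ with $m=2$.

Section 2 introduces the random step and proves its Lyapunov inequality. Section 3 derives the convergence rates. Section 4 contains the lower bounds, and Section 5 treats unrestricted steps. Open questions are listed in Section 6, and a technical lemma is proved in the Appendix.

## 2. Lyapunov analysis of a random proximal step

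2.1. **Ladders.** A *ladder* with $n$ rungs consists of

- a random index $J\in\{1,\dots,n\}$, with $\nu_j=\mathbb P(J=j)>0$;
- weights $0<a_1\le\dots\le a_n$;
- a type $m\in\{1,2\}$.

Set $\bar\nu_j=\mathbb P(J\ge j)$ and $q_j=\nu_j/\bar\nu_j$. Then $\bar\nu_{j+1}=(1-q_j)\bar\nu_j$, and for any numbers $\psi_0,\dots,\psi_n$,

$$\mathbb E\psi_J-\psi_0=\sum_{j=1}^n\bar\nu_j(\psi_j-\psi_{j-1}).\tag{2.1}$$

Starting from $t_0=b_0=0$, define

$$t_j=t_{j-1}+q_ja_j,\qquad b_j=\begin{cases}\dfrac{b_{j-1}+q_ja_j^2}{1+q_j}&\text{for type }1,\\[2mm] b_{j-1}+\frac12q_ja_j^2&\text{for type }2.\end{cases}\tag{2.2}$$

Both sequences are increasing; for type 1, an induction gives $b_{j-1}<b_j<a_j^2$. By (2.1), $\mathbb Et_J=\mathbb Ea_J$.

Multiplying the weights by $\lambda>0$ multiplies $t_j$ by $\lambda$ and $b_j$ by $\lambda^2$. It leaves unchanged the *speed* of the ladder,

$$c=\frac{\mathbb Ea_J}{\mathbb E\sqrt{b_J}}.\tag{2.3}$$

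2.2. **The step.** A *state* is a quadruple $(x,z,A,C)$ with $x\in\operatorname{dom}\Phi$, $z\in\mathcal H$ and $A,C>0$. Given a state and a ladder, set for $1\le j\le n$

$$\tilde y_j=\frac{Ax+t_jCz}{A+t_jC},\qquad\tilde\beta_j=\frac{b_j}{A+t_jC},\qquad\tilde x_j=\operatorname{prox}_{\tilde\beta_j\Phi}(\tilde y_j),\qquad u_j=\frac{\tilde y_j-\tilde x_j}{\tilde\beta_j}-\mu\tilde x_j.\tag{2.4}$$

Set also

$$\bar u_j=u_j\quad\text{for type }1,\qquad\bar u_j=\frac{b_ju_j-b_{j-1}u_{j-1}}{b_j-b_{j-1}}\quad\text{for type }2.\tag{2.5}$$

Here and below, terms with the factor $b_0$ are zero. The step draws $J$ and moves to the state

$$\begin{cases}x^+=\tilde x_J,\\ A^+=A+t_JC+\mu b_J,\\ C^+=C+\mu a_J,\\ z^+=(Cz-a_J\bar u_J)/C^+.\end{cases}\tag{2.6}$$

A step of type 1 computes only $\tilde x_J$. A step of type 2 computes $\tilde x_J$ and, if $J\ge2$, also $\tilde x_{J-1}$, in the same round. The step sizes and the pair $(A^+,C^+)$ do not depend on $\Phi$.

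2.3. **Decay of the energy.** The function

$$F=\Phi-\min_{\mathcal H}\Phi-\frac\mu2\|\cdot-x^*\|^2$$

is convex and non-negative, and $F(x^*)=0$. The energy of a state is

$$\mathcal E=A\,F(x)+\frac{C^2}2\|z-x^*\|^2.\tag{2.7}$$

For $\mu=0$, this is the usual energy for Güler's algorithm.

**Theorem 2.1.** *Let $\Phi\in\mathcal F_\mu$. For every state and every ladder, the energy $\mathcal E^+$ of the state (2.6) satisfies*

$$\mathbb E\,\mathcal E^+\le\mathcal E.$$

*Proof.* Put $\tilde x_0=x$ and $p=C(z-x^*)$. For $0\le j\le n$, put

$$\tilde A_j=A+t_jC+\mu b_j,\qquad Y_j=\tilde A_j(\tilde x_j-x^*),\qquad\Psi_j=\tilde A_jF(\tilde x_j).$$

For $j\ge1$, put $g_j=u_j+\mu x^*$ and $\bar g_j=\bar u_j+\mu x^*$. Then $g_j\in\partial F(\tilde x_j)$, and $\bar g_j$ is obtained from the vectors $g_i$ by (2.5). By (2.4),

$$(A+t_jC)(\tilde y_j-\tilde x_j)=b_jg_j+\mu b_j(\tilde x_j-x^*),$$

which is equivalent to

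$$Y_j=Y_0+t_jp-b_jg_j.\tag{2.8}$$

Moreover, $C^+(z^+-x^*)=p-a_J\bar g_J$. Hence $\mathcal E=\Psi_0+\frac12\|p\|^2$ and $\mathcal E^+=\Psi_J+\frac12\|p-a_J\bar g_J\|^2$. In view of (2.1), we have to prove

$$\sum_{j=1}^n\bar\nu_j(\Psi_j-\Psi_{j-1})\le\sum_{j=1}^n\nu_j\Big(a_j\langle\bar g_j,p\rangle-\frac{a_j^2}2\|\bar g_j\|^2\Big).\tag{2.9}$$

For $j\ge1$, let $\delta_j=\langle g_j,\tilde x_j-x^*\rangle-F(\tilde x_j)$. Convexity gives $\delta_j\ge0$. It also gives $F(\tilde x_i)\ge\langle g_j,\tilde x_i-x^*\rangle-\delta_j$ for every $i$, with equality for $i=j$. Multiplying by $\tilde A_i$ and subtracting, we obtain

$$\Psi_j-\Psi_i\le\langle g_j,Y_j-Y_i\rangle-\delta_j(\tilde A_j-\tilde A_i)\qquad(j\ge1,\ i\ge0).\tag{2.10}$$

*Type 1.* Take $i=j-1$ in (2.10). Since $\tilde A_j\ge\tilde A_{j-1}$, the last term can be dropped. By (2.8) and Young's inequality,

$$\begin{aligned}\Psi_j-\Psi_{j-1}&\le q_ja_j\langle g_j,p\rangle-b_j\|g_j\|^2+b_{j-1}\langle g_j,g_{j-1}\rangle\\&\le q_ja_j\langle g_j,p\rangle-\Big(b_j-\frac{b_{j-1}}2\Big)\|g_j\|^2+\frac{b_{j-1}}2\|g_{j-1}\|^2.\end{aligned}$$

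Multiply by $\bar\nu_j$ and sum over $j$. The coefficient of $\langle g_j,p\rangle$ is $\nu_ja_j$. By (2.2), the coefficient of $\|g_j\|^2$ is

$$-\bar\nu_j\Big(b_j-\frac{b_{j-1}}2\Big)+\bar\nu_{j+1}\frac{b_j}2=-\frac{\bar\nu_j}2\big((1+q_j)b_j-b_{j-1}\big)=-\frac{\nu_ja_j^2}2.$$

This proves (2.9).

*Type 2.* We now use (2.10) in both directions. Multiply the bound on $\Psi_j-\Psi_{j-1}$ by $b_j$, multiply the bound on $\Psi_{j-1}-\Psi_j$ by $b_{j-1}$, and add. After division by $b_j-b_{j-1}$, this gives

$$\Psi_j-\Psi_{j-1}\le\langle\bar g_j,Y_j-Y_{j-1}\rangle-\frac{\tilde A_j-\tilde A_{j-1}}{b_j-b_{j-1}}\,(b_j\delta_j-b_{j-1}\delta_{j-1}).\tag{2.11}$$

By (2.2) and (2.8),

$$Y_j-Y_{j-1}=q_j\Big(a_jp-\frac{a_j^2}2\bar g_j\Big),\qquad\frac{\tilde A_j-\tilde A_{j-1}}{b_j-b_{j-1}}=\frac{2C}{a_j}+\mu.$$

Multiply (2.11) by $\bar\nu_j$ and sum. The scalar products add up to the right-hand side of (2.9). The numbers $\lambda_j=\bar\nu_j(2C/a_j+\mu)$ are positive and non-increasing. Hence, with $\lambda_{n+1}=0$, the remaining terms add up to

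$$-\sum_{j=1}^n\lambda_j(b_j\delta_j-b_{j-1}\delta_{j-1})=-\sum_{j=1}^n(\lambda_j-\lambda_{j+1})b_j\delta_j\le0.$$

This proves (2.9). $\square$

**Remark 2.2.** A step of type 1 never computes both $\tilde x_{j-1}$ and $\tilde x_j$ for $j\ge2$. The convexity inequality between these points is nevertheless available, because $\Phi$ does not depend on $J$. This is the source of the gain.

The computation for type 1 is a discrete form of the formula for the derivative of the Moreau envelope with respect to its parameter. That formula also underlies De Giorgi's variational interpolation [2, Chapter 3]. Averaging against the tail probabilities $\bar\nu_j$ is related to the random scaling of [21].

2.4. **Initialization and output.** For $\beta>0$, the point $x=\operatorname{prox}_{\beta\Phi}(x_0)$ satisfies $\beta(\Phi(x)-\min_{\mathcal H}\Phi)+\frac12\|x-x^*\|^2\le\frac12R^2$. Therefore

$$\text{the state }(x,x,\beta,1)\text{ has energy at most }R^2/2.\tag{2.12}$$

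The output of a state is $\hat x=x$ if $\mu=0$, and $\hat x=z$ if $\mu>0$. By (2.7),

$$\operatorname{err}(\hat x)\le2\chi(A,C)\,\mathcal E,\qquad\text{where }\chi(A,C)=\begin{cases}1/(2A)&\text{if }\mu=0,\\1/C^2&\text{if }\mu>0.\end{cases}\tag{2.13}$$

## 3. Convergence rates and particular cases

3.1. **The algorithm.** Fix a ladder and a parameter $h>0$.

**Randomized Inertial Proximal algorithm** $(\mathrm{RIP})_h$.

- Start from $x_1=z_1=\operatorname{prox}_{h^2\Phi}(x_0)$, $A_1=h^2$, $C_1=1$.
- At step $k\ge1$, apply (2.6) with the weights $h\sqrt{A_k}\,a_j$ and an independent copy $J_k$ of $J$.

By (2.4), the step sizes used at step $k$ are at most $h^2b_{J_k}$. By Theorem 2.1 and (2.12), the energy $\mathcal E_k$ of the $k$-th state satisfies

$$\mathbb E\,\mathcal E_k\le R^2/2\qquad\text{for all }k\ge1.\tag{3.1}$$

**Theorem 3.1.** *Consider a ladder of type $m$ and speed $c$. For all $\mu\ge0$, $T>0$ and $\bar\beta\in\,]0,+\infty]$,*

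$$\mathcal R_m^{\rm ran}(T,\bar\beta)\le r_\mu(cT).$$

*Moreover, $\mathcal R_1^{\rm det}(T,\bar\beta)\le r_\mu(\sqrt2\,T)$.*

*Proof.* Fix $\varepsilon\in\,]0,1[$. Take $h$ with $h^2\max(1,b_n)\le\bar\beta$, and set

$$K=\Big\lfloor\frac{(1-\varepsilon)T}{h\,\mathbb E\sqrt{b_J}}\Big\rfloor,\qquad\rho=(1+\varepsilon)\,r_\mu\big((1-\varepsilon)cT\big).$$

Let $G$ be the event

$$h+h\sum_{k=1}^K\sqrt{b_{J_k}}\le T\qquad\text{and}\qquad\chi(A_{K+1},C_{K+1})\le\rho.$$

It depends only on $J_1,\dots,J_K$. As $h\to0$, we have $Kh\,\mathbb Ea_J\to(1-\varepsilon)cT$. The law of large numbers and Lemma 7.1 then show that $\mathbb P(G)\to1$. On $G$, the first $K$ steps of $(\mathrm{RIP})_h$ respect the budget. By (2.13) and (3.1), their output satisfies

$$\mathbb E\big[\operatorname{err}(\hat x)\mathbf 1_G\big]\le\rho R^2.$$

For the ladder with one rung, $b_1=a_1^2/2$ and $c=\sqrt2$. The algorithm is then deterministic, and $G$ is certain for small $h$. Letting $\varepsilon\to0$ proves the last assertion. In particular, some deterministic method with parameters $(1,T,\bar\beta)$ has a finite risk $\rho_0$.

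For a general ladder, draw $J_1,\dots,J_K$ before any evaluation. Run $(\mathrm{RIP})_h$ if $G$ occurs, and run that deterministic method otherwise. The budget is respected on every run, and the risk is at most $\rho+(1-\mathbb P(G))\rho_0$. Let $h\to0$, and then $\varepsilon\to0$. $\square$

3.2. **Case of one rung.** Here $t_1=a_1$ and $b_1=a_1^2/2$, and the two types coincide. For $\mu=0$, (2.6) is the step of Güler's second algorithm in the form of [5]. For $\mu>0$, it is a proximal form of the method of [18].

3.3. **Case of a fair coin.** Take $n=2$, $\nu_1=\nu_2=\frac12$ and $(a_1,a_2)=(1,2)$. For type 1 we find $(b_1,b_2)=(\frac13,\frac{13}6)$, so that

$$c=\frac3{\sqrt{1/3}+\sqrt{13/6}}=1.463\ldots>\sqrt2.$$

For type 2 we find $(b_1,b_2)=(\frac14,\frac94)$ and $c=\frac32$. One random bit per iteration is therefore enough to exceed the deterministic speed.

3.4. **Case of a heavy tail.** The *harmonic ladder* is defined by

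$$a_j=j,\qquad\mathbb P(J\ge j)=\frac1j\qquad(1\le j\le n).$$

**Proposition 3.2.** *Let $c_1=\sqrt3$, $c_2=2$ and $H_n=\sum_{j\le n}1/j$. The harmonic ladder of type $m$ has speed at least $c_mH_n/(H_n+1)$.*

*Proof.* We have $q_j=1/(j+1)$ for $j<n$, and $q_n=1$. We check by induction that $b_j\le j^2/c_m^2$ for $j<n$. For type 1,

$$b_j=\frac{(j+1)b_{j-1}+j^2}{j+2}\le\frac{j^3+2j^2-j+1}{3(j+2)}\le\frac{j^2}3.$$

For type 2,

$$b_j-b_{j-1}=\frac{j^2}{2(j+1)}\le\frac{2j-1}4.$$

In both cases $b_n\le n^2$. Since $\mathbb Ea_J=H_n$ and $\nu_n=1/n$, it follows that

$$\mathbb E\sqrt{b_J}\le\frac{H_n-1}{c_m}+1\le\frac{H_n+1}{c_m}.\qquad\square$$

Letting $n\to\infty$ in Theorem 3.1 gives the following bounds.

**Corollary 3.3.** *For all $\mu\ge0$, $T>0$ and $\bar\beta\in\,]0,+\infty]$,*

$$\mathcal R_1^{\rm ran}(T,\bar\beta)\le r_\mu(\sqrt3\,T),\qquad\mathcal R_2^{\rm ran}(T,\bar\beta)\le r_\mu(2T).$$

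**Remark 3.4.** No ladder of type 1 has speed above $\sqrt3$. Indeed, $\nu_ja_j^2=\nu_jb_j+\bar\nu_j(b_j-b_{j-1})$. Hence, by (2.1),

$$\mathbb E\frac{a_J^2}{\sqrt{b_J}}\le\mathbb E\sqrt{b_J}+2\sum_j\bar\nu_j\big(\sqrt{b_j}-\sqrt{b_{j-1}}\big)=3\,\mathbb E\sqrt{b_J},$$

and the Cauchy–Schwarz inequality gives $c^2\le3$.

## 4. Optimality of the results

The risks are non-decreasing as $\bar\beta$ decreases. We denote their limits as $\bar\beta\to0$ by $\mathcal R_m^{\rm det}(T,0)$ and $\mathcal R_m^{\rm ran}(T,0)$.

**Theorem 4.1.** *Let $\mu\ge0$ and $T>0$, and let $\mathcal H$ be infinite-dimensional. Then:*

(i) *$\mathcal R_m^{\rm det}(T,0)=r_\mu(\sqrt2\,T)$ for every $m\ge1$;*

(ii) *$\mathcal R_m^{\rm ran}(T,0)=r_\mu(2T)$ for every $m\ge2$;*

(iii) *$r_\mu(2T)\le\mathcal R_1^{\rm ran}(T,0)\le r_\mu(\sqrt3\,T)$.*

The upper bounds were proved in Section 3. The lower bounds are Propositions 4.2 and 4.3 below. In their proofs we take $x_0=0$, without loss of generality.

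4.1. **Chains.** We use functions which reveal their coordinates one after another, in the tradition of [16, 7, 9].

Let $e_1,\dots,e_{M+1}$ be orthonormal, and write $x[j]=\langle x,e_j\rangle$. Let $\xi_j,\sigma_j>0$ for $j\le M$, and let $\xi_{M+1}\ge0$ and $\sigma_{M+1}=0$. For $1\le j,k\le M+1$, set

$$Q_j=\sigma_j\xi_j-\mu\sum_{i>j}\xi_i^2,\qquad\ell_j(x)=Q_j-Q_1-\sigma_jx[j]-\mu\sum_{i\le j}\xi_ix[i],$$

$$\Phi_k=\frac\mu2\|\cdot\|^2+\max_{j\le k}\ell_j.$$

The *chain* is the function $\Phi=\Phi_{M+1}$.

All the $\ell_j$ take the same value at $\xi=\sum_j\xi_je_j$. The point $\xi$ minimizes $\frac\mu2\|\cdot\|^2+\ell_{M+1}$, so it also minimizes $\Phi$. Thus $\Phi\in\mathcal F_\mu$ and $R\le\|\xi\|$. Furthermore,

$$\operatorname{err}(x)\ge Q_M-\sigma_Mx[M]\quad\text{if }\mu=0,\qquad\operatorname{err}(x)\ge\big(\xi_{M+1}-x[M+1]\big)^2\quad\text{if }\mu>0.\tag{4.1}$$

If $x=\operatorname{prox}_{\beta\Phi_k}(y)$, the optimality condition provides weights $\pi_1,\dots,\pi_k\ge0$, with sum $1$, such that

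$$(1+\mu\beta)\,x[j]=y[j]+\beta\Big(\sigma_j\pi_j+\mu\xi_j\sum_{i\ge j}\pi_i\Big).\tag{4.2}$$

Here $\pi_j=0$ for $j>k$.

4.2. **Deterministic methods.** Against a deterministic method, each link of the chain can be fitted to the step size that has just been chosen. The argument adapts those of [7, 9, 12].

**Proposition 4.2.** *For every $m\ge1$, we have $\mathcal R_m^{\rm det}(T,0)\ge r_\mu(\sqrt2\,T)$. Moreover, if $\mu>0$, every deterministic method has a run, with steps $\beta_1,\dots,\beta_K$, such that the risk of the method is at least*

$$\prod_{k=1}^K\Big(1-\sqrt{\frac{\mu\beta_k}{1+\mu\beta_k}}\Big)^2.\tag{4.3}$$

*Proof.* We build the chain during the run, starting from $A_0=0$, $C_0=1$ and $P_1=1$.

*Construction.* Once the queries of round $k$ are known, let $\tau_k>0$ solve $\tau_k^2=2\beta_k(A_{k-1}+\tau_kC_{k-1})$. Set

$$A_k=A_{k-1}+\tau_kC_{k-1}+\frac\mu2\tau_k^2,\qquad C_k=C_{k-1}+\mu\tau_k,\qquad\hat\beta_k=\frac{\beta_k}{1+\mu\beta_k}.$$

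Then $C_k^2=1+2\mu A_k$, $\tau_k^2=2\hat\beta_kA_k$ and $2A_k>\tau_kC_k$. Define

$$\xi_k^2=\frac{\tau_kP_k}{C_k},\qquad\sigma_k=\frac{C_{k-1}\xi_k}{\tau_k},\qquad D_k=\hat\beta_k\sigma_k(\sigma_k+\mu\xi_k)=\frac{\tau_kC_{k-1}P_k}{2A_k},$$

$$P_{k+1}=P_k-D_k-\mu\xi_k^2=P_kC_{k-1}\Big(\frac1{C_k}-\frac{\tau_k}{2A_k}\Big)>0.$$

These definitions give $\sigma_k\xi_k=P_k-\mu\xi_k^2$ and

$$2A_kP_{k+1}-2A_{k-1}P_k=\tau_kC_kP_k-2\mu A_k\xi_k^2=\xi_k^2.\tag{4.4}$$

Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all the query points of rounds $1,\dots,k$. Answer round $k$ with the function $\Phi_k$, in which $Q_j-Q_1$ is taken to be $-\sum_{i<j}D_i$.

Suppose that the method stops after $K$ rounds and returns $\hat x$. Choose the remaining vectors $e_j$ orthogonal to the earlier ones, to all the queries and to $\hat x$. Complete the chain as follows.

- If $\mu>0$, take $M=K$ and $\xi_{K+1}^2=P_{K+1}/\mu$.
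- If $\mu=0$, take $M=K+1$, $\xi_{K+1}=\eta$, $\sigma_{K+1}=P_{K+1}/\eta$ and $\xi_{K+2}=0$, where $\eta>0$ is arbitrary.

In both cases $Q_k=P_k-\mu\sum_{i\ge k}\xi_i^2$ for $k\le K+1$. Hence $Q_k-Q_{k+1}=D_k$ for $k\le K$, as was assumed, and $(Q_j)$ is non-increasing.

*Consistency.* Let $x$ be an answer of round $k$. By (4.2), $x[k]\le\hat\beta_k(\sigma_k+\mu\xi_k)$, and $x[j]=0$ for $j>k$. For $j>k$, it follows that

$$\ell_j(x)-\ell_k(x)=Q_j-Q_k+\sigma_kx[k]\le0.$$

Thus $\Phi(x)=\Phi_k(x)$. Since $\Phi\ge\Phi_k$, the answer is also correct for $\Phi$.

*The risk.* By (4.4), $\sum_{k\le K}\xi_k^2=2A_KP_{K+1}$. Apply (4.1), letting $\eta\to0$ if $\mu=0$. We find that the risk is at least $\chi(A_K,C_K)$. For $\mu>0$, we have $\mu^2\tau_k^2\le\mu\hat\beta_kC_k^2$, and so $C_{k-1}\ge\big(1-(\mu\hat\beta_k)^{1/2}\big)C_k$. This proves (4.3).

Finally, set $s(A)=\int_0^A\big(v(1+2\mu v)\big)^{-1/2}dv$, so that $\chi(A_K,C_K)=r_\mu(s(A_K))$. The equation for $\tau_k$ gives $\tau_k\le\sqrt{2\beta_kA_{k-1}}+2\beta_kC_{k-1}$. Fix $\varepsilon>0$. If $\bar\beta$ is small enough, then $A_{k-1}<\varepsilon$ implies $A_k\le2\varepsilon$. If $A_{k-1}\ge\varepsilon$, the substitution $v=A_{k-1}+\tau C_{k-1}+\mu\tau^2/2$ gives

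$$s(A_k)-s(A_{k-1})\le\frac{\tau_k}{\sqrt{A_{k-1}}}\le\sqrt{2\beta_k}\Big(1+\sqrt{2\bar\beta(2\mu+1/\varepsilon)}\Big).$$

Therefore

$$s(A_K)\le s(2\varepsilon)+\sqrt2\,T\Big(1+\sqrt{2\bar\beta(2\mu+1/\varepsilon)}\Big).$$

Let $\bar\beta\to0$, and then $\varepsilon\to0$. $\square$

4.3. **Randomized methods.** The chain must now be fixed before the steps are drawn. We take it very fine, and we show that a step of size $\beta$ advances along it by at most about $2\sqrt\beta$.

**Proposition 4.3.** *For every $m\ge1$, we have $\mathcal R_m^{\rm ran}(T,0)\ge r_\mu(2T)$.*

*Proof.* *Step 1: the coefficients.* Let $\theta(s)=\tanh(\omega s)/\omega$, with $\theta(s)=s$ if $\mu=0$. This function is increasing and concave, and $\theta'=1-\frac\mu2\theta^2$. The function $\varphi=\theta'/\theta$ is positive and decreasing on $]0,+\infty[$.

Fix $\varepsilon\in\,]0,1[$ and put $S=2(1+\varepsilon)T+2\varepsilon$. Choose $d>0$ such that

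$$\frac{\mu d}{2\varphi(S)}\le\varepsilon,\qquad\varphi(s)\le(1+\varepsilon)\varphi(s')\quad\text{for }s,s'\in[\varepsilon,S]\text{ with }|s-s'|\le d.\tag{4.5}$$

Assume that $2(1+\varepsilon)\sqrt{\bar\beta}\le d/2$. Consider a method with parameters $(m,T,\bar\beta)$ and at most $N$ rounds. Take $M$ so large that

$$\Delta:=\frac{S-\varepsilon}M\le\min\Big(\frac d2,\frac\varepsilon{N+1}\Big).$$

Let $\theta_j$ and $\varphi_j$ be the values of $\theta$ and $\varphi$ at $\varepsilon+j\Delta$. Define

$$\xi_j^2=\theta_j-\theta_{j-1},\qquad\sigma_j=\frac{2\varphi_j}{\xi_j}\qquad(1\le j\le M).$$

Put $\xi_{M+1}^2=2\varphi_M/\mu$ if $\mu>0$, and $\xi_{M+1}=0$ if $\mu=0$. Since $2\varphi=2/\theta-\mu\theta$, we get for $j\le M$

$$Q_j=\frac2{\theta_j}-\frac2{\theta_M}\quad\text{if }\mu>0,\qquad Q_j=\frac2{\theta_j}\quad\text{if }\mu=0.$$

In particular $Q_1\ge\dots\ge Q_{M+1}=0$.

For $1\le j<l\le M$, the concavity of $\theta$ gives

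$$Q_j-Q_l\ge\frac{2(l-j)\Delta\varphi_l}{\theta_j},\qquad\sigma_j^2\le\frac{4\varphi_j}{\Delta\theta_j}.$$

Also $\xi_j^2\le\Delta$. By (4.5), it follows that

$$\frac{Q_j-Q_l}{\sigma_j^2}\ge\frac{(l-j)\Delta^2}{2(1+\varepsilon)}\quad\text{if }(l-j)\Delta\le d,\qquad\text{and}\qquad\frac{\mu\xi_j}{\sigma_j}\le\frac{\varepsilon\Delta}d.\tag{4.6}$$

*Step 2: finite speed of propagation.* For $0<\beta\le\bar\beta$, set

$$w(\beta)=\big\lceil2(1+\varepsilon)\sqrt\beta/\Delta\big\rceil.$$

Then $w(\beta)\Delta\le d$. The following holds for every sufficiently small $\eta>0$, with a threshold that depends only on the coefficients of Step 1.

**Claim.** *Let $w=w(\beta)$, and let $i\ge0$ satisfy $i+w<M$. Suppose that $|y[j]|\le\eta$ for all $j>i$. Then the point $\operatorname{prox}_{\beta\Phi_k}(y)$, and the value of $\Phi_k$ at this point, are the same for all $k\ge i+w$.*

To prove it, let $k>i+w$ and $x=\operatorname{prox}_{\beta\Phi_k}(y)$. By (4.2),

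$$-\eta\le x[j]\le\eta+\beta(\sigma_j\pi_j+\mu\xi_j)\qquad(j>i).$$

Suppose that some $\ell_l$ with $i+w<l\le k$ attains the maximum in $\Phi_k(x)$. For $i<j\le i+w$, we then have

$$0\ge\ell_j(x)-\ell_l(x)=Q_j-Q_l-\sigma_jx[j]+\sigma_lx[l]+\mu\sum_{j<j'\le l}\xi_{j'}x[j'].$$

Consequently,

$$\frac{Q_j-Q_{i+w+1}}{\sigma_j^2}\le\beta\Big(\pi_j+\frac{\mu\xi_j}{\sigma_j}\Big)+B\eta,$$

where $B$ depends only on the coefficients. Summing over $j$ and using (4.6), we obtain

$$\frac{w(w+1)\Delta^2}{4(1+\varepsilon)}\le(1+\varepsilon)\beta+MB\eta.$$

By the definition of $w$, the left-hand side is at least $(1+\varepsilon)\beta+\Delta^2/8$. This is a contradiction as soon as $MB\eta<\Delta^2/8$.

Hence $\Phi_k=\Phi_{i+w}$ near $x$. By convexity, $x=\operatorname{prox}_{\beta\Phi_{i+w}}(y)$, and the claim is proved.

*Step 3: the directions.* We hide the directions from the method as in [20, 6], using weak convergence in place of a random rotation. Put $\Phi_0=\frac\mu2\|\cdot\|^2$, and note that $\Phi_k$ involves only $e_1,\dots,e_k$.

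Suppose that $e_1,\dots,e_{j-1}$ have been chosen. Run the method on each of $\Phi_0,\dots,\Phi_{j-1}$, with the same seed. Let $\mathcal Y_j$ be the finite random set of all query points and outputs of these runs.

An orthonormal sequence in $\{e_1,\dots,e_{j-1}\}^\perp$ converges weakly to $0$. Its largest absolute scalar product with the points of $\mathcal Y_j$ therefore tends to $0$ for every seed, and hence in probability. So one of its terms is a non-random vector $e_j$ such that

$$\mathbb P\Big(\max_{y\in\mathcal Y_j}|y[j]|>\eta\Big)\le\frac\varepsilon{M+1}.$$

This defines $e_1,\dots,e_{M+1}$, and thus a fixed function $\Phi$. On an event $G$ of probability at least $1-\varepsilon$, we have $|y[j]|\le\eta$ for all $j$ and all $y\in\mathcal Y_j$.

*Step 4: conclusion.* Fix a seed in $G$. Let $\beta_1,\beta_2,\dots$ be the largest steps of the successive rounds of the run on $\Phi$. Put $i_0=0$ and $i_r=i_{r-1}+w(\beta_r)$. The budget gives

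$$i_r\Delta\le2(1+\varepsilon)T+N\Delta\le(M-1)\Delta.$$

We show by induction on $r$ that the first $r$ rounds are the same for all the functions $\Phi_k$ with $k\ge i_r$. This is trivial for $r=0$. If it holds for $r$, all these runs take the same next decision. Their next query points belong to the run on $\Phi_{i_r}$, so they satisfy $|y[j]|\le\eta$ for $j>i_r$. By the claim, the answers agree for all $k\ge i_{r+1}$.

The output $\hat x$ on $\Phi$ is therefore also the output on $\Phi_{M-1}$. Hence $|\hat x[M]|\le\eta$ and $|\hat x[M+1]|\le\eta$.

If $\mu=0$, then $\|\xi\|^2\le S$, and $Q_M=2/S\ge r_0(S)\|\xi\|^2$. If $\mu>0$, then

$$\|\xi\|^2\le\theta_M+\frac{2\varphi_M}\mu=\frac2{\mu\theta_M},\qquad\text{so that}\qquad\xi_{M+1}^2\ge\theta'(S)\|\xi\|^2=r_\mu(S)\|\xi\|^2.$$

If $\eta$ was chosen small enough, (4.1) gives $\operatorname{err}(\hat x)\ge(1-\varepsilon)r_\mu(S)\|\xi\|^2$ on $G$. The risk is thus at least $(1-\varepsilon)^2r_\mu(S)$.

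The condition imposed on $\bar\beta$ does not depend on the method. Letting $\bar\beta\to0$, and then $\varepsilon\to0$, completes the proof. $\square$

## 5. Linear rates with unrestricted step sizes

For $\mu>0$, the advantage of randomization does not depend on a bound on the steps. Set

$$\Gamma(\beta)=\Big(1-\sqrt{\frac\beta{1+\beta}}\Big)^{-1}=1+\beta+\sqrt{\beta+\beta^2},\qquad\kappa^*=\sup_{\beta>0}\frac{2\ln\Gamma(\beta)}{\sqrt\beta}.$$

Write $\sqrt\beta=\tan\phi$. The derivative of $\ln\Gamma$ with respect to $\sqrt\beta$ is $\cos\phi\,(1+\sin\phi)$. It exceeds $1$ for small $\phi>0$, and it never exceeds $3\sqrt3/4$. Hence

$$2<\kappa^*\le\frac{3\sqrt3}2<2\sqrt2.\tag{5.1}$$

The ratio defining $\kappa^*$ tends to $2$ as $\beta\to0$, and to $0$ as $\beta\to\infty$. The supremum is therefore attained at some $\beta^*$. Numerically, $\kappa^*\approx2.457$.

**Theorem 5.1.** *There are absolute constants $K_0$ and $\kappa_1>\kappa^*$ such that, for all $\mu>0$ and $T>0$:*

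(i) *$e^{-\kappa^*\sqrt\mu\,T}\le\mathcal R_m^{\rm det}(T,\infty)\le K_0e^{-\kappa^*\sqrt\mu\,T}$ for every $m\ge1$;*

(ii) *$\mathcal R_1^{\rm ran}(T,\infty)\le K_0e^{-\kappa_1\sqrt\mu\,T}$;*

(iii) *$\mathcal R_m^{\rm ran}(T,\infty)\le4e^{-2\sqrt{2\mu}\,T}$ for every $m\ge2$.*

*Proof.* Assertion (iii) follows from Corollary 3.3, and the lower bound in (i) follows from (4.3). For the rest, we may take $\mu=1$, after replacing $\Phi$ by $\Phi/\mu$ and $\beta$ by $\mu\beta$. We may also assume that $T$ is large, since returning $x_0$ has risk $1$.

(i) The step with one rung and size $\beta^*$ acts on $(A,C)$ by

$$\mathsf G(A,C)=\Big(A+aC+\frac{a^2}2,\ C+a\Big),\qquad\text{where }a>0\text{ and }a^2=2\beta^*(A+aC).$$

The map $\mathsf G$ is smooth and preserves $2A-C^2$. It commutes with the scalings $(A,C)\mapsto(\lambda^2A,\lambda C)$. Call a state *balanced* if $2A=C^2$. On balanced states, $\mathsf G$ multiplies $C$ by $\Gamma_*=\Gamma(\beta^*)$.

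The initialization (2.12) with $\beta=\frac12$ is balanced. After $k$ further steps, the cost is $1/\sqrt2+k\sqrt{\beta^*}$. By Theorem 2.1 and (2.13), the risk is at most $\Gamma_*^{-2k}=e^{-\kappa^*k\sqrt{\beta^*}}$. This proves (i).

(ii) We construct a random block of steps which leads from a balanced state to a balanced state. By scaling, it suffices to start from $(A,C)=(\frac12,1)$. Fix an integer $L\ge1$ and a small $\varepsilon>0$. The constants in $O(\varepsilon^2)$ below may depend on $L$.

The first step uses a ladder of type 1 with $(\nu_1,\nu_2)=(\frac13,\frac23)$ and $a_1=\varepsilon$. Thus

$$t_1=\frac\varepsilon3,\qquad b_1=\frac{\varepsilon^2}4,\qquad\tilde\beta_1\le\frac{\varepsilon^2}2.$$

Let $a_2$ be the positive root of $b_1+a_2^2=2\beta^*(\frac12+t_1+a_2)$. For small $\varepsilon$ we have $a_2>a_1$, and by construction $\tilde\beta_2=\beta^*$.

If $J=1$, continue with $L$ steps with one rung and size $\beta^*$. If $J=2$, continue with $L-1$ such steps. The cost $W$ of the block satisfies

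$$\mathbb EW\le L\sqrt{\beta^*}+\frac\varepsilon{3\sqrt2}.$$

By (2.6), the resulting pair is

$$(A',C')=\mathsf G^L\Big(\frac12+\frac\varepsilon3,\ 1+\varepsilon\mathbf 1_{\{J=1\}}\Big)+O(\varepsilon^2).$$

The mean of the argument of $\mathsf G^L$ is $(\lambda^2/2,\lambda)+O(\varepsilon^2)$, with $\lambda=1+\varepsilon/3$. Taylor's formula and the properties of $\mathsf G$ give

$$\mathbb E\ln C'^2=2L\ln\Gamma_*+\frac{2\varepsilon}3+O(\varepsilon^2),\qquad|2A'-C'^2|\le\frac{4\varepsilon}3+O(\varepsilon^2).$$

End the block by decreasing $A'$ or $C'$ until the state is balanced. This does not increase the energy, because $F\ge0$. The block has then increased $\ln C^2$ by $V=\ln\min(2A',C'^2)$. Since $C'^2=\Gamma_*^{2L}+O(\varepsilon)$ and $2\ln\Gamma_*=\kappa^*\sqrt{\beta^*}$,

$$\mathbb EV-\kappa^*\,\mathbb EW\ge\Big(\frac23-\frac{\kappa^*}{3\sqrt2}-\frac43\Gamma_*^{-2L}\Big)\varepsilon+O(\varepsilon^2).$$

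By (5.1), the right-hand side is positive if we fix $L$ large and then $\varepsilon$ small.

Successive blocks give independent, identically distributed and bounded pairs $(V_i,W_i)$, which do not depend on $\Phi$. Choose $\alpha>0$ and $\kappa'>\kappa^*$ with $\alpha\,\mathbb EW<1$ and $\alpha\,\mathbb EV>\kappa'$. Draw the indices of $\lfloor\alpha T\rfloor$ blocks in advance. By Hoeffding's inequality, there is $\eta>0$ such that, for large $T$, the event

$$\frac1{\sqrt2}+\sum_iW_i\le T,\qquad\sum_iV_i\ge\kappa'T$$

has probability at least $1-e^{-\eta T}$.

On this event, perform the initialization of (i) and then the blocks. Otherwise, run the deterministic method of (i). By Theorem 2.1 and (2.13), the risk is at most

$$e^{-\kappa'T}+K_0e^{-(\kappa^*+\eta)T}.$$

This proves (ii) with $\kappa_1=\min(\kappa',\kappa^*+\eta)$, after enlarging $K_0$. $\square$

## 6. Perspectives

The following questions remain open.

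- With one evaluation per round, the optimal speed lies in $[\sqrt3,2]$. By Remark 3.4, exceeding $\sqrt3$ requires a scheme other than a ladder of type 1. By Theorem 4.1, a stronger lower bound must distinguish one evaluation per round from two.
- For unrestricted steps and $\mu>0$, the optimal randomized exponent is unknown, even for $m=2$.
- Our estimate for the harmonic ladder approaches its limit only logarithmically in $n$. For applications, one would like the best speed when the law of the steps, or the ratio of the largest step to the smallest, is prescribed.
- Our proximal evaluations are exact. Errors could be studied along the lines of [4, 5]. Steps of type 2 will need particular care, since (2.5) contains a difference quotient.

## 7. Appendix

The following lemma was used in the proof of Theorem 3.1.

**Lemma 7.1.** *Fix a ladder, and consider $(\mathrm{RIP})_h$. Suppose that $h\to0$ and $Kh\,\mathbb Ea_J\to s>0$. Then $\chi(A_{K+1},C_{K+1})\to r_\mu(s)$ in probability.*

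*Proof.* Put $S_k=\sqrt{A_k}$. Then $S_1=h$, $C_1=1$, and

$$S_{k+1}^2=S_k^2+hS_kC_kt_{J_k}+\mu h^2S_k^2b_{J_k},\qquad C_{k+1}=C_k+\mu hS_ka_{J_k}.$$

All the constants below are independent of $h$ and of the draws. For $v\ge0$, we have $1+\frac v2-\frac{v^2}8\le\sqrt{1+v}\le1+\frac v2$. Therefore

$$-\frac{h^2C_k^2t_n^2}{8S_k}\le S_{k+1}-S_k-\frac h2C_kt_{J_k}\le\frac{\mu h^2}2S_kb_n.\tag{7.1}$$

In particular, $S_k+C_k$ grows by a factor of at most $1+O(h)$ at each step, so it is uniformly bounded for $k\le K+1$.

The function $S\mapsto\sqrt{S^2+ht_1S}-S$ is increasing, and $S_k\ge h$ and $C_k\ge1$. Hence $S_{k+1}-S_k\ge h(\sqrt{1+t_1}-1)$. It follows that $S_k$ is at least a positive constant times $kh$.

Set

$$U_k=\begin{pmatrix}S_k\\C_k\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}0&1/2\\\mu&0\end{pmatrix},\qquad\mathsf P=I+h(\mathbb Ea_J)\mathsf B.$$

Since $\mathbb Et_J=\mathbb Ea_J$, (7.1) gives

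$$U_{k+1}=\mathsf PU_k+h\zeta_k+\epsilon_k,$$

where the $\zeta_k$ are uniformly bounded martingale differences and $\|\epsilon_k\|=O(h/k+h^2)$. Thus

$$U_{K+1}=\mathsf P^KU_1+h\sum_{k=1}^K\mathsf P^{K-k}\zeta_k+\sum_{k=1}^K\mathsf P^{K-k}\epsilon_k.$$

The powers of $\mathsf P$ that occur here are uniformly bounded. By orthogonality, the second term is $O(\sqrt h)$ in $L^2$. The third term is $O(h\ln(1/h))$. The first term converges to

$$e^{s\mathsf B}\begin{pmatrix}0\\1\end{pmatrix}=\begin{pmatrix}\sinh(\omega s)/(2\omega)\\\cosh(\omega s)\end{pmatrix},$$

where the first entry is $s/2$ if $\mu=0$. The conclusion follows from (1.2) and (2.13). $\square$

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790, 2024.

[2] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, second edition, Birkhäuser, Basel, 2008.

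[3] H. Attouch, Z. Chbani and H. Riahi, *Fast proximal methods via time scaling of damped inertial dynamics*, SIAM J. Optim. **29** (2019), 2227–2256.

[4] H. Attouch, Z. Chbani and H. Riahi, *Fast convex optimization via time scaling of damped inertial gradient dynamics*, Pure Appl. Funct. Anal. **6** (2021), 1081–1117.

[5] M. Barré, A. B. Taylor and F. Bach, *Principled analyses and design of first-order methods with inexact proximal operators*, Math. Program. **201** (2023), 185–230.

[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[7] Y. Drori, *The exact information-based complexity of smooth convex minimization*, J. Complexity **39** (2017), 1–16.

[8] Y. Drori, *Exact oracle complexity for function-value suboptimality under weighted initial conditions*, arXiv:2609.33360, 2026.

[9] Y. Drori and A. B. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity **68** (2022), 101590.

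[10] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié and A. B. Taylor, *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, Advances in Neural Information Processing Systems **34** (2021).

[11] O. Güler, *New proximal point algorithms for convex minimization*, SIAM J. Optim. **2** (1992), 649–664.

[12] U. Jang, S. Das Gupta and E. K. Ryu, *Computer-assisted design of accelerated composite optimization methods: OptISTA*, arXiv:2305.15704, 2023.

[13] D. Kim and J. A. Fessler, *Optimized first-order methods for smooth convex minimization*, Math. Program. **159** (2016), 81–107.

[14] J. Kim and I. Yang, *Convergence analysis of ODE models for accelerated first-order methods via positive semidefinite kernels*, Advances in Neural Information Processing Systems **36** (2023).

[15] H. Lin, J. Mairal and Z. Harchaoui, *Catalyst acceleration for first-order convex optimization: from theory to practice*, J. Mach. Learn. Res. **18** (2018), no. 212, 1–54.

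[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] W. Su, S. Boyd and E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res. **17** (2016), no. 153, 1–43.

[18] A. B. Taylor and Y. Drori, *An optimal gradient method for smooth strongly convex minimization*, Math. Program. **199** (2023), 557–594.

[19] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor, *An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit*, arXiv:2605.22929, 2026.

[20] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29** (2016).

[21] Q. Zhang and A. Cutkosky, *Random scaling and momentum for non-smooth non-convex optimization*, Proceedings of the 41st International Conference on Machine Learning, 2024.
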